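# The Optimal Variational Gap of Additive-Noise Diffusion Policies: An Exact $1/K$ Law in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Many diffusion policies and diffusion samplers are trained on a path-space bound in place of their marginal objective. We determine how tight this bound can become when both the reverse and the forward chain are learned. Each chain is Markov and has $K$ Gaussian kernels. The means are arbitrary measurable functions, and the covariances are arbitrary but do not depend on the noisy action. Take a Gaussian prior and a positive continuous target $p$ on $\mathbb R^d$, $d\ge2$, with mild tail bounds. We prove that $K$ times the smallest path-space KL divergence converges to $\mathsf D^2/d$. Here $\mathsf D$ is the 2-Wasserstein distance, up to translation, between two laws on the real line: that of $-\log p(A)$ for $A\sim p$, and that of $\chi_d^2/2$. Thus either one step makes the gap arbitrarily small, or no choice of drifts and schedules beats the rate $1/K$. For discounted maximum-entropy reinforcement learning with bounded rewards, a confining action cost and action-continuous optimal values, we obtain the exact leading deficit of the best diffusion-augmented return. If one scalar variance may depend on the noisy action, the optimal gap is zero already at $K=1$. The upper bounds place no limit on the complexity of the means.

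## 1 Introduction

Maximum-entropy reinforcement learning (ME-RL) needs the entropy of the executed action, which a diffusion policy does not supply in closed form. The usual remedy compares the whole denoising path with a forward noising path (Celik et al., 2025). Sanokowski, Patil and Khadiv (2025) turn the resulting bound into a *diffusion-augmented Markov decision process* (DA-MDP) and learn the coefficients of the forward kernels along with the policy. They also measure the slack of the bound. On their bimodal benchmark, the intermediate diffusion variables account for about 285 of 288 nats.

How much of such a gap can learning remove? The standard discretization bounds of order $1/K$ concern a fixed forward process. Once the forward drift is learned as well, the intermediate marginals are free, and the chain need not discretize any stochastic differential equation. It is then unclear whether depth is needed at all, or which property of the target makes it necessary.

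We answer both questions for additive Gaussian noise, meaning Gaussian kernels whose covariances do not depend on the noisy action. The relevant property is the *information spectrum* of the target, the law of $-\log p(A)$ for $A\sim p$. For an optimal ME-RL policy, this is the law of the negative advantage divided by the temperature. A step with no gap can only translate the spectrum. Deforming the spectrum has a cost, and we compute the least total cost.

**We prove the following, for positive continuous densities with the tail bounds of Sec. 2.1.**

- For $d\ge2$, the optimal gap is $\mathsf D^2/(dK)+o(1/K)$, where $\mathsf D$ is the distance between the spectra of the prior and the target (Theorem 3.1). The lower bound assumes nothing about the means beyond measurability. For $d=1$ we determine the constant within a factor of two.
- We give explicit upper and lower bounds at every depth and characterize the targets with zero optimal gap (Proposition 3.2). An action-dependent scalar variance removes the obstruction (Proposition 3.3).
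- For the MDPs of Sec. 2.2 with $d\ge2$, we find the leading deficit of the best DA-MDP return. Policies within $o(1/K)$ of that return have true regret $o(1/K)$, so the leading deficit consists entirely of slack in the bound (Theorem 3.4).

## 2 Setup and Background

### 2.1 Diffusion Chains with Learned Forward Kernels

Let $p_{\rm pr}$ and $p$ be a prior and a target density on $\mathbb R^d$. A *chain of depth $K$* consists of Borel maps $f_k,g_k:\mathbb R^d\to\mathbb R^d$ and positive definite matrices $\Sigma_k,\Lambda_k$. Its reverse and forward path densities are

$$
q(a^{0:K})=p_{\rm pr}(a^K)\prod_{k=1}^K\mathcal N\big(a^{k-1};f_k(a^k),\Sigma_k\big),\qquad
\pi(a^{0:K})=p(a^0)\prod_{k=1}^K\mathcal N\big(a^{k};g_k(a^{k-1}),\Lambda_k\big).
$$

This class contains the Gaussian DA-MDP kernels with any learned schedule. It also contains Euler discretizations of additive-noise diffusion bridges with both drifts learned.

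Write $q_k$ for the marginal of $a^k$ under $q$. The time reversal of a Markov chain is Markov, so the chain rule gives

$$
\mathcal G:=D_{\rm KL}(q\|\pi)=D_{\rm KL}(q_0\|p)+\Delta,\qquad \Delta:=\sum_{k=1}^K\delta_k, \tag{1}
$$

where $\delta_k:=\mathbb E_q D_{\rm KL}\big(q(a^k\mid a^{k-1})\,\|\,\pi(a^k\mid a^{k-1})\big)$. The term $\Delta$ is the data-processing gap. Let $\mathrm{Gap}_K(p_{\rm pr},p)$ be the infimum of $\mathcal G$ over all chains of depth $K$.

We call a density $p$ **regular** if $\log p$ is continuous and, for some $C,m>0$,

$$
-C(1+|a|)^m\le\log p(a)\le C-|a|/C .
$$

Put $\iota_p:=-\log p$. The spectrum $\mu_p$ is the law of $\iota_p(A)$ for $A\sim p$. Its characteristic function is $\hat\mu_p(\omega)=\int p^{1-i\omega}$. Define

$$
\mathsf D(p_{\rm pr},p)^2:=\inf\ \mathbb E\big(\iota_{p_{\rm pr}}(X)-\iota_p(A)-c\big)^2, \tag{2}
$$

where the infimum is over $c\in\mathbb R$ and all couplings of $X\sim p_{\rm pr}$ and $A\sim p$. For regular densities, $\mathsf D^2$ is the variance of the difference of the two quantile functions of the spectra.

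For a Gaussian prior we write $\mathrm{Gap}_K(p)$ and $\mathsf D(p)$. Its spectrum is a translate of the law of $\chi^2_d/2$. By an affine change of $a^K$, neither quantity depends on which Gaussian is used.

### 2.2 Maximum-Entropy Reinforcement Learning

Consider an MDP with a standard Borel state space, actions in $\mathbb R^d$, discount $\gamma<1$, temperature $\mathcal T>0$ and reward

$$
R(s,a)=\bar R(s,a)-\mathcal T U(a).
$$

We assume that $\bar R$ is bounded and measurable and that $e^{-U}$ is proportional to a regular density. This covers quadratic action costs. It also covers $\tanh$-squashed actions written in latent coordinates, where the Jacobian gives $U(a)=2\sum_i\log\cosh a_i$.

The soft Bellman operator is a contraction on bounded functions, so the optimal soft value $V^\star$ is bounded. **We assume that $Q^\star(s,\cdot)$ is continuous for every $s$.** The optimal policy is

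$$
p_s(a)=\exp\big((Q^\star(s,a)-V^\star(s))/\mathcal T\big).
$$

Since $\log p_s+U$ is uniformly bounded, the densities $p_s$ are regular with common constants. Let $\mathcal J^\star$ be the optimal return and $\nu^\star$ the normalized discounted state occupancy of the optimal policy.

A diffusion policy $\theta$ assigns to each state, measurably, a chain of depth $K$ with a Gaussian prior. Let $\mathcal J_{\rm ME}(\theta)$ be the ME-RL return of its executed actions. Its diffusion-augmented return is

$$
\mathcal J_{\rm DA}(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E\left[R(s_t,a_t^0)-\mathcal T\log\frac{q(a_t^{0:K}\mid s_t)}{\pi(a_t^{1:K}\mid a_t^0,s_t)}\right].
$$

This is the DA-MDP return with the entropy of the prior retained, so that $\mathcal J_{\rm DA}\le\mathcal J_{\rm ME}\le\mathcal J^\star$.

## 3 The Optimal Gap

### 3.1 The Exact Asymptotic Law

Throughout, $d_*:=\max(d,2)$.

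**Theorem 3.1 (Optimal gap).** *Let $p_{\rm pr}$ and $p$ be regular densities on $\mathbb R^d$, and put $\mathsf D=\mathsf D(p_{\rm pr},p)$.*

*(a) Every sequence of chains with $K\to\infty$ and $\|q_0-p\|_1\to0$ satisfies $\liminf K\Delta\ge \mathsf D^2/d_*$.*

*(b) $\mathrm{Gap}_K(p_{\rm pr},p)\le \mathsf D^2/(dK)+O(K^{-2})$. Covariances that are multiples of the identity suffice.*

*In particular, for $d\ge2$,*

$$
\boxed{\ \lim_{K\to\infty}K\,\mathrm{Gap}_K(p_{\rm pr},p)=\frac{\mathsf D(p_{\rm pr},p)^2}{d}.\ }
$$

*For $d=1$, all limit points lie in $[\mathsf D^2/2,\mathsf D^2]$.*

The last two assertions follow from (a) and (b). Chains within $K^{-2}$ of the infimum have $\|q_0-p\|_1\to0$ by Pinsker's inequality, and $\mathcal G\ge\Delta$.

The class of chains and the distance $\mathsf D$ are both symmetric under exchanging the endpoints. The same limit therefore holds for $D_{\rm KL}(\pi\|q)$, which is the excess variational loss of a generative diffusion model with a learned Markov forward drift.

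### 3.2 Finite Depth

**Proposition 3.2 (Bounds at every depth).** *Let $p_{\rm pr},p$ be regular and $d,K\ge1$. For any coupling of $X\sim p_{\rm pr}$ and $A\sim p$, put $S=\iota_{p_{\rm pr}}(X)-\iota_p(A)$. Then*

$$
\frac1{2(K+1)}\sup_{\omega\in\mathbb R}\frac{\big(|\hat\mu_p(\omega)|-|\hat\mu_{p_{\rm pr}}(\omega)|\big)^2}{(1+\omega^2)^{(d+2)/2}}
\le\mathrm{Gap}_K(p_{\rm pr},p)\le\frac{Kd}2\log\mathbb E\exp\frac{2(S-\mathbb ES)}{Kd}. \tag{3}
$$

*For each $K$, the optimal gap is zero if and only if $\mathsf D(p_{\rm pr},p)=0$.*

The upper bound explains the constant in Theorem 3.1. We cut the prior into small cubes and move them into place, using very little noise. Translating a cube is free. Changing its log-volume by a small amount $s$ makes the posterior variance differ from the forward variance, at a cost of about $s^2/d$. Spreading the change over $K$ steps costs $s^2/(dK)$, and a change common to all cubes is absorbed by the schedule. The main work is to show that no other mechanism is asymptotically cheaper when $d\ge2$.

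**Proposition 3.3 (Action-dependent variance).** *Let $p_{\rm pr},p$ be regular, $d\ge1$ and $K=1$. Suppose that either the forward or the reverse covariance may be a scalar function of that kernel's input times the identity. Then the infimum of $\mathcal G$ is zero.*

### 3.3 The Best Diffusion-Augmented Return

**Theorem 3.4 (DA-MDP deficit).** *Under the assumptions of Sec. 2.2, let $d\ge2$, and let $\mathcal J_K$ be the supremum of $\mathcal J_{\rm DA}$ over diffusion policies of depth $K$. Then*

$$
\lim_{K\to\infty}K(\mathcal J^\star-\mathcal J_K)=\frac{\mathcal T}{(1-\gamma)\,d}\ \mathbb E_{s\sim\nu^\star}\big[\mathsf D(p_s)^2\big].
$$

*If policies $\theta_K$ of depth $K$ satisfy $\mathcal J_{\rm DA}(\theta_K)\ge\mathcal J_K-o(1/K)$, then $\mathcal J^\star-\mathcal J_{\rm ME}(\theta_K)=o(1/K)$.*

App. A proves the four results of this section.

## 4 Related Work

Path-space bounds are a case of auxiliary-variable variational inference (Agakov and Barber, 2004; Salimans et al., 2015). Forward drifts are learned by Zhang and Chen (2021), Richter and Berner (2024) and Vargas et al. (2024). Gritsaev et al. (2025) also learn input-dependent variances and report gains at small depth. Theorem 3.1 and Proposition 3.3 separate these two choices.

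Discretization theory bounds the path KL for a prescribed linear forward process (Conforti et al., 2023; Benton et al., 2024). Recent bounds adapt to the geometry of the data (Aghapour and Bayraktar, 2026; Wainwright, 2026). Vu et al. (2026) study the expressivity of diffusion policies under a Lipschitz budget. We know of no earlier sharp rate or constant when both drifts are unrestricted.

The closest earlier obstruction is due to Draxler et al. (2024), who show that deterministic volume-preserving flows are not universal. Lemma A.1 is a version of that obstruction for a noisy step. Exact compatibility of two Gaussian conditionals is classical (Arnold et al., 1999), and Shekhovtsov et al. (2022) use conditional compatibility to study variational autoencoders. Our Step 2 is an asymptotic form of this rigidity. The small-noise limit in our upper bound follows Dai and Wipf (2019), whose encoder has an input-dependent full covariance.

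The term information spectrum comes from information theory (Han, 2003). Laws of the form "squared length divided by the number of steps" are familiar from finite-time thermodynamics (Nulton et al., 1985). Our lower bound also borrows the idea of taking limits around a random root (Benjamini and Schramm, 2001), together with Le Cam's notion of contiguity.

## 5 Examples

In this section the prior is Gaussian, $d\ge2$, and $v:=\operatorname{Var}\iota_p(A)$. In ME-RL, $v=\operatorname{Var}_{p_s}(Q^\star(s,\cdot))/\mathcal T^2$. The triangle inequality and the independent coupling give

$$
\big(\sqrt v-\sqrt{d/2}\big)^2\le\mathsf D(p)^2\le v+d/2. \tag{4}
$$

We use the fact that $v\le d$ for every log-concave density on $\mathbb R^d$ (Fradelizi et al., 2016).

**Log-concave targets.** For all $d\ge2$ and $K\ge2$,

$$
\frac1{200(K+1)}\le\sup_{p\text{ regular, log-concave}}\mathrm{Gap}_K(p)\le\frac2K .
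$$

For the upper bound, use the independent coupling in (3) and put $\lambda=2/(Kd)\le1/2$. The prior contributes $\frac d2(-\lambda-\log(1-\lambda))\le d\lambda^2/2$ to the logarithm. The variance bound for the density proportional to $p^{1+t}$ gives $\frac{d^2}{dt^2}\log\int p^{1+t}\le d$ for $t\ge0$, so the target contributes at most $d\lambda^2/2$. The bound in (3) is therefore at most $d\lambda=2/K$.

For the lower bound, take $p\propto e^{-\|a\|_1}$ and choose $\omega$ with $z:=(1+\omega^2)^{-d/4}=3/4$. The two moduli in (3) are $z^2$ and $z$. The denominator is at most $z^{-4}$, and $(z-z^2)^2z^4/2>1/200$.

**Many modes of one shape.** Let $p$ mix $m$ translates of a regular log-concave density $p_0$, with any locations and weights $w_j$. Let $J$ be the component of $A$ and $A_0\sim p_0$ its offset. Then

$$
\iota_p(A)=\iota_{p_0}(A_0)-\log w_J+\log\mathbb P(J\mid A).
$$

Each of the last two terms exceeds $t$ in absolute value with probability at most $me^{-t}$, so each has $L^2$ norm at most $\log m+\sqrt2$. Hence $\sqrt v\le\sqrt d+2\log m+3$. By (4), the limit $\mathsf D^2/d$ is bounded by a universal constant for up to $e^{\sqrt d}$ modes.

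**Two modes of different widths.** Let $p$ mix two Gaussians with equal weights and covariances $\sigma_1^2I$ and $\sigma_2^2I$. The same decomposition gives $\sqrt v=\frac d2|\log(\sigma_1/\sigma_2)|+O(\sqrt d)$. For a fixed ratio of widths,

$$
\lim_{K\to\infty} K\,\mathrm{Gap}_K(p)=\frac d4\log^2\frac{\sigma_1}{\sigma_2}+O(\sqrt d).
$$

Two modes of unequal width thus force a constant linear in the dimension.

## 6 Conclusion, Limitations and Future Work

For regular targets in dimension at least two, the leading term of the best additive-noise path bound is the value of a one-dimensional transport problem between information spectra. Learning the forward drift cannot improve the exponent of $K$ unless the two spectra agree up to translation.

The upper bounds use piecewise affine means with very many pieces, and we make no claim that small networks or gradient training attain them. They also require nonlinear forward means, so learning a schedule alone need not attain them. The lower bounds apply to every restricted subclass. Theorem 3.1(a) is proved by compactness and gives no rate of convergence. We do not determine the exact constant for $d=1$, and we do not treat non-Markov forward processes or Beta kernels.

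## A Derivations

### A.1 Normalized Steps and the Finite-Depth Lower Bound

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. A *normalized step* is a pair of densities

$$
q(x,y)=q_X(x)\,\varphi(y-f(x)),\qquad \pi(x,y)=q_Y(y)\,\varphi(x-g(y)),
$$

where $q_X$ is a positive density and $q_Y$ is the $y$-marginal of $q$. Its gap is $\delta=D_{\rm KL}(q\|\pi)$. We write $\iota_X,\iota_Y$ and $\mu_X,\mu_Y$ for the negative log-densities and spectra of $q_X,q_Y$.

Step $k$ of a chain becomes a normalized step with gap $\delta_k$ under $x=\Lambda_k^{-1/2}a^k$ and $y=\Sigma_k^{-1/2}a^{k-1}$. Define

$$
c_K=0,\qquad c_{k-1}=c_k+\tfrac12\log\det\Lambda_k-\tfrac12\log\det\Sigma_k ,
$$

and let $\mu_k$ be $\mu_{q_k}$ translated by $c_k$. Then $(\mu_k,\mu_{k-1})$ is a common translate of the pair $(\mu_X,\mu_Y)$ of that normalized step.

**Lemma A.1.** *For any two densities $\rho,\rho'$ on the same space, $|\hat\mu_\rho(\omega)-\hat\mu_{\rho'}(\omega)|\le\sqrt{1+\omega^2}\,\|\rho-\rho'\|_1$. For a normalized step,*

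$$
|\hat\mu_X(\omega)-\hat\mu_Y(\omega)|\le(1+\omega^2)^{(d+2)/4}\sqrt{2\delta}.
$$

*Proof.* The derivative of $t\mapsto t^{1-i\omega}$ has modulus $\sqrt{1+\omega^2}$, which gives the first claim. Integrating out the Gaussian factors gives $\hat\mu_q=\hat\mu_X\hat\mu_\varphi$ and $\hat\mu_\pi=\hat\mu_Y\hat\mu_\varphi$, where $|\hat\mu_\varphi|=(1+\omega^2)^{-d/4}$. Apply the first claim to $q$ and $\pi$, and then Pinsker's inequality. ∎

Sum the lemma over the $K$ steps and add the comparison of $q_0$ with $p$. By (1) and Cauchy–Schwarz,

$$
\big|\hat\mu_{p_{\rm pr}}(\omega)-e^{i\omega c_0}\hat\mu_p(\omega)\big|\le(1+\omega^2)^{(d+2)/4}\sqrt{2(K+1)\mathcal G}.
$$

This proves the lower bound in (3). If $\mathrm{Gap}_K=0$, Lévy's continuity theorem shows that translates of $\mu_p$ converge weakly to $\mu_{p_{\rm pr}}$. By tightness the translations stay bounded, so the two spectra are translates of each other and $\mathsf D=0$.

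### A.2 The Sharp Lower Bound

**Statement to be proved.** Theorem 3.1(a) rests on the following inequality for one step.

**Lemma A.2.** *Let $\mathcal F$ be the set of real trigonometric polynomials with a given period $P$, a given bound on the degree and a given bound on the moduli of the coefficients. For every $\varepsilon>0$ there is $C<\infty$ such that every normalized step and every $\psi\in\mathcal F$ satisfy*

$$
\Big|\int\psi\,d\mu_X-\int\psi\,d\mu_Y\Big|\le\sqrt{d_*\,\delta\Big(\int\psi'^2\,d\mu_Y+\varepsilon\Big)}+C\delta. \tag{5}
$$

**Proof roadmap.** Step 1 writes the left side of (5) as a linear functional of the likelihood ratio. Step 2 shows that a step with small gap looks Gaussian around a typical point, and that its limiting log-ratio satisfies a linear differential constraint. Step 3 bounds the functional under that constraint. Step 4 sums (5) along the chain.

#### Step 1: Linearize

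Suppose that (5) fails for each $C=1,2,\dots$. We obtain a sequence of steps and test functions, whose index we suppress. The left side of (5) is bounded, so $\delta\to0$, and $\delta>0$ by Lemma A.1.

Along a subsequence the test functions converge to some $\psi\in\mathcal F$. By Lemma A.1, replacing them by $\psi$ changes the left side by $o(\sqrt\delta)$. To reach a contradiction, it suffices to find a further subsequence along which

$$
\lim\ \delta^{-1/2}\Big|\int\psi\,d(\mu_X-\mu_Y)\Big|\le\Big(d_*\lim\int\psi'^2\,d\mu_Y\Big)^{1/2}. \tag{6}
$$

Define the following functions of $(x,y)$:

$$
\xi=y-f(x),\quad \eta=x-g(y),\quad L=q/\pi,\quad \ell=\log L,\quad \mathcal E=\iota_Y+\tfrac12|\eta|^2 .
$$

Then $\pi=(2\pi)^{-d/2}e^{-\mathcal E}$ and $\iota_X+\frac12|\xi|^2=\mathcal E-\ell$. Under $q$, the vector $\xi$ is standard Gaussian and independent of $x$. Under $\pi$, the same holds for $\eta$ and $y$.

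Write $\psi(t)=\sum_\lambda a_\lambda e^{\lambda t}$ with imaginary $\lambda$, and put

$$
\Psi(t)=\sum_\lambda a_\lambda(1-\lambda)^{d/2}e^{\lambda t},\qquad \phi=\Psi-\Psi',\qquad F=\psi-\psi'.
$$

Since $\mathbb E\,\Psi(t+\chi_d^2/2)=\psi(t)$,

$$
\int\psi\,d(\mu_X-\mu_Y)=\mathbb E_\pi\big[L\,\Psi(\mathcal E-\log L)-\Psi(\mathcal E)\big].
$$

As a function of $L$, the term $L\Psi(\mathcal E-\log L)$ has derivative $\phi(\mathcal E)$ at $1$ and second derivative bounded in modulus by $\|\phi'\|_\infty/L$. Its Taylor remainder is thus at most $\|\phi'\|_\infty(L\log L-L+1)$. Moreover,

$$
\mathbb E_\pi[L\log L-L+1]=\delta. \tag{7}
$$

The two densities share their $y$-marginal, so $\mathbb E_\pi[L-1\mid y]=0$. Therefore

$$
\delta^{-1/2}\int\psi\,d(\mu_X-\mu_Y)=\mathbb E_\pi\Big[\frac{L-1}{\sqrt\delta}\big(\phi(\mathcal E)-F(\iota_Y)\big)\Big]+O(\sqrt\delta). \tag{8}
$$

The integrand in (7) is at least a positive constant times $\min\{(L-1)^2,|L-1|\}$. Hence $(L-1)/\sqrt\delta$ is the sum of a sequence bounded in $L^2(\pi)$ and one tending to zero in $L^1(\pi)$. It is thus uniformly integrable, and its difference from

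$$
w:=\ell/\sqrt\delta
$$

tends to zero in probability. By (7) and Fatou's lemma, any limit in law of $w$ has second moment at most $2$.

#### Step 2: Take a limit around a random point

Let $Z=(x,y)\sim\pi$. For $z=(u,v)\in\mathbb R^{2d}$ and a function $h$, write $h^z=h(Z+z)$. The symbol $o_P(1)$ denotes convergence to zero in probability for fixed $z$.

**Substep 2.1: Shifts are contiguous.** For any Borel set $A$, the Gaussian likelihood ratio and Cauchy–Schwarz give

$$
\pi(A-(u,0))\le e^{|u|^2/2}\sqrt{\pi(A)},\qquad q(A-(0,v))\le e^{|v|^2/2}\sqrt{q(A)}.
$$

Also $\|q-\pi\|_1\to0$. Hence $\pi(A)\to0$ implies $\pi(A-z)\to0$ for every fixed $z$ and every sequence of sets $A$.

It follows that shifts preserve tightness and convergence to zero in probability. It also follows that the densities $e^{\mathcal E-\mathcal E^{-z}}$ of $Z+z$ with respect to $\pi$ are uniformly integrable. In particular, $w^z$ is tight and $\ell^z=o_P(1)$.

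**Substep 2.2: The means are locally affine.** Expanding the squares in $q$ and $\pi$ gives

$$
\ell(x,y)=A_1(x)+A_2(y)+f(x)\cdot y-g(y)\cdot x \tag{9}
$$

for some functions $A_1,A_2$. Taking one difference in each variable yields

$$
\big(f(x+u)-f(x)\big)\cdot v-\big(g(y+v)-g(y)\big)\cdot u=\ell^{(u,v)}-\ell^{(u,0)}-\ell^{(0,v)}+\ell=o_P(1).
$$

Let $B$ be the matrix with columns $f(x+\mathbf e_i)-f(x)$. First let $u$ range over the basis vectors $\mathbf e_i$, and then let $v$ do so. This gives

$$
g(y+v)-g(y)=B^\top v+o_P(1),\qquad f(x+u)-f(x)=Bu+o_P(1).
$$

Put

$$
\zeta=(\eta,\xi),\qquad H=\begin{pmatrix}I&-B^\top\\-B&I\end{pmatrix}.
$$

Then, up to $o_P(1)$ terms,

$$
B^z=B,\qquad \zeta^z=\zeta+Hz,\qquad \mathcal E^z=\mathcal E+\zeta\cdot z+\tfrac12z^\top Hz. \tag{10}
$$

For the last identity, first shift $y$ using $\mathcal E=\iota_X+\frac12|\xi|^2+\ell$, and then shift $x$ using $\mathcal E=\iota_Y+\frac12|\eta|^2$. The vector $\zeta$ is tight, hence so is $\zeta^z$. By (10), $B$ is tight as well.

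**Substep 2.3: The limit is conditionally Gaussian.** Pass to a subsequence along which

$$
\big(B,\ \zeta,\ \mathcal E\bmod P,\ (w^z)_{z\in\mathbb Q^{2d}}\big)
$$

converges in law. We use the same letters for the limit. By (10) and Substep 2.1, the change of variables $Z\mapsto Z+z$ passes to the limit as

$$
\mathbb E\,\Phi\big(B,\ \zeta+Hz,\ \mathcal E+\zeta\cdot z+\tfrac12z^\top Hz,\ w^z\big)
=\mathbb E\big[\Phi(B,\zeta,\mathcal E,w)\,e^{\zeta\cdot z-z^\top Hz/2}\big]. \tag{11}
$$

This holds for rational $z$ and bounded continuous $\Phi$. It is therefore an identity of measures and extends to measurable $\Phi$.

Let $\Phi$ depend on $B$ alone. Then $\mathbb E[e^{\zeta\cdot z}\mid B]=e^{z^\top Hz/2}$ almost surely for all rational $z$, and by convexity for all $z$. So $H\succeq0$, which means $\|B\|\le1$, and $\zeta\mid B\sim\mathcal N(0,H)$.

In particular, $\zeta$ lies in the range of $H$. With $H^+$ the pseudoinverse, the variable

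$$
j:=\mathcal E-\tfrac12\zeta^\top H^+\zeta\pmod P
$$

is therefore unchanged by the substitution on the left of (11). Letting $\Phi$ depend on $(B,j)$ now gives $\zeta\mid(B,j)\sim\mathcal N(0,H)$.

**Substep 2.4: The constraint on the limit.** Condition on $(B,j)$ and put $\bar w(\zeta)=\mathbb E[w\mid B,j,\zeta]$. Since $w\in L^2$ and $\|H\|\le2$, identity (11) shows that $w^z$ is integrable and that

$$
\mathbb E[w^z\mid B,j]=\mathbb E\big[\bar w(\zeta+Hz)\mid B,j\big]=:\hat w(z).
$$

The function $\hat w$ is real analytic on $\mathbb R^{2d}$.

Each term of (9) is affine in $x$ or affine in $y$. Two differences in $u$ followed by two differences in $v$ therefore annihilate $z\mapsto w^z$ exactly, before the limit is taken. These finite linear relations survive the limit and the conditional expectation. Thus, almost surely,

$$
\partial_{u_a}\partial_{u_b}\partial_{v_c}\partial_{v_e}\hat w=0\qquad\text{for all indices }a,b,c,e. \tag{12}
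$$

#### Step 3: Prove the inequality in the Gaussian limit

Expectations in this step are conditional on $(B,j)$, and $\iota_Y:=\mathcal E-\frac12|\eta|^2$ modulo $P$. We show that (12) implies

$$
\Big(\mathbb E\big[\bar w\,(\phi(\mathcal E)-F(\iota_Y))\big]\Big)^2\le\frac{d_*}2\ \mathbb E[\bar w^2]\ \mathbb E[\psi'(\iota_Y)^2]. \tag{13}
$$

This suffices for Lemma A.2. Take square roots, average over $(B,j)$, and use Cauchy–Schwarz with the bound $2$ on the second moment of $w$. Together with (8) and uniform integrability, this gives (6).

**Substep 3.1: Choose coordinates.** Separate orthogonal changes of $u$ and $v$ preserve (12). We may thus assume that $B=\operatorname{diag}(\rho_i)$, with $0\le\rho_i<1$ for $i\le\kappa$ and $\rho_i=1$ for $i>\kappa$. Put $\tau_i=\sqrt{1-\rho_i^2}$.

Let $E=\mathbb R^{2d}/\ker H$, with squared norm $r^2=z^\top Hz$. Define linear forms on $E$ by

$$
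\mathsf x_i=\tau_iu_i,\quad \mathsf y_i=\tau_iv_i\quad(i\le\kappa),\qquad
\xi_i=v_i-\rho_iu_i,\quad \eta_i=u_i-\rho_iv_i\quad(i\le d).
$$

Then $r^2=|\mathsf x|^2+|\xi|^2=|\mathsf y|^2+|\eta|^2$, so $(\mathsf x,\xi)$ and $(\mathsf y,\eta)$ are two orthonormal coordinate systems on $E$.

We can write $\zeta=H\mathbf N$ with $\mathbf N$ standard Gaussian in $E$. The random vectors $\eta,\xi$ are then the forms just defined, evaluated at $\mathbf N$, and

$$
\mathcal E=j+\tfrac12r^2(\mathbf N),\qquad \iota_Y=j+\tfrac12|\mathsf y(\mathbf N)|^2 .
$$

**Substep 3.2: Pass to polynomials.** The map $h\mapsto\mathbb E\,h(\mathbf N+\cdot)$ sends Hermite polynomials to monomials. It is therefore an isometry from Gaussian $L^2$ to power series on $E$ with the Fock inner product (Janson, 1997). In any orthonormal coordinates, this inner product is $\langle z^\alpha,z^\beta\rangle=\alpha!\,\mathbf 1_{\alpha=\beta}$. Equivalently, the inner product of two products of equally many linear forms is the permanent of their Gram matrix. The image of $\bar w$ is $\hat w$.

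For a standard Gaussian $N$ in dimension $m$ and imaginary $\lambda$,

$$
\mathbb E\,e^{\lambda|N+z|^2/2}=(1-\lambda)^{-m/2}\exp\frac{\lambda|z|^2}{2(1-\lambda)}.
$$

Define

$$
\Theta(t)=\sum_\lambda a_\lambda e^{\lambda j}(1-\lambda)^{1-\kappa/2}\exp\frac{\lambda t}{2(1-\lambda)}=:\sum_{n\ge0}\theta_nt^n .
$$

The images of $\phi(\mathcal E)$, $F(\iota_Y)$ and $\psi'(\iota_Y)$ are then $\Theta(r^2)$, $\Theta(|\mathsf y|^2)$ and $2\Theta'(|\mathsf y|^2)$, respectively.

Let $M_n=\||\mathsf y|^{2n}\|^2$. Multiplication by $|\mathsf y|^2$ is adjoint to the Laplacian in $\mathsf y$, so

$$
M_0=1,\qquad M_n=2n(\kappa+2n-2)M_{n-1},\qquad \mathbb E[\psi'(\iota_Y)^2]=\sum_{n\ge1}4n^2\theta_n^2M_{n-1}. \tag{14}
$$

Let $\mathcal H_n$ be the space of homogeneous polynomials of degree $2n$ on $E$ that satisfy (12), and let $\Pi_n$ be the orthogonal projection onto it. The degree-$2n$ part of $\hat w$ lies in $\mathcal H_n$. By Cauchy–Schwarz, the left side of (13) is at most

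$$
\mathbb E[\bar w^2]\sum_{n\ge1}\theta_n^2\,\big\|\Pi_n(r^{2n}-|\mathsf y|^{2n})\big\|^2. \tag{15}
$$

For $n=1$ the squared norm is at most $\||\eta|^2\|^2=2d$. For every $n$ we have $|\mathsf y|^{2n}\in\mathcal H_n$ and $\langle r^{2n},|\mathsf y|^{2n}\rangle=M_n$, so the squared norm equals $\|\Pi_nr^{2n}\|^2-M_n$.

**Substep 3.3: Show that $\|\Pi_nr^{2n}\|^2\le2M_n$ for $n\ge2$.** Put $h=\Pi_nr^{2n}$. The sign changes $(u_i,v_i)\mapsto(-u_i,-v_i)$ and the swap $\sigma:(u,v)\mapsto(v,u)$ are isometries of $E$ that preserve $\mathcal H_n$. Hence $h$ is invariant under them.

For $i>\kappa$ we have $\partial_{u_i}=-\partial_{v_i}$ on functions on $E$. Every second derivative of $\partial_{u_i}^2h$ can then be rewritten as a derivative of type (12), and so vanishes. Thus $\partial^2_{u_i}h$ is affine and homogeneous of degree $2n-2\ge2$, hence zero. Since $h$ is even in $u_i-v_i$, it does not depend on the coordinates with $i>\kappa$.

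By (12), each monomial of $h$ has degree at most one in $u$ or in $v$. It cannot have both, because $2n\ge4$. Hence $h=T+\sigma T$, where $T$ collects the monomials of degree at most one in $v$. Write

$$
T=\alpha(\mathsf x)+\sum_{i\le\kappa}b_i(\mathsf x)\,\xi_i,\qquad\text{so that}\qquad \|T\|^2=\|\alpha\|^2+\sum_i\|b_i\|^2 .
$$

Invariance under sign changes makes $b_i$ odd in $\mathsf x_i$.

Consider the symmetric bilinear form $[T_1,T_2]=\langle T_1,\sigma T_2\rangle$. On linear forms,

$$
[\mathsf x_i,\mathsf x_i]=\rho_i,\qquad[\mathsf x_i,\eta_i]=0,\qquad[\eta_i,\eta_i]=-\rho_i,
$$

and forms with different indices are orthogonal. Suppose first that all $\rho_i>0$. Since $\rho_i\xi_i=\tau_i\mathsf x_i-\eta_i$, we have $T=\tilde\alpha(\mathsf x)-\sum_ib_i(\mathsf x)\eta_i/\rho_i$ for some polynomial $\tilde\alpha$. The permanent formula gives

$$
[T,T]=[\tilde\alpha,\tilde\alpha]-\sum_i\frac{[b_i,b_i]}{\rho_i},\qquad [\mathsf x^\beta,\mathsf x^{\beta'}]=\beta!\,\rho^\beta\,\mathbf 1_{\beta=\beta'} .
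$$

The first term is nonnegative. Every monomial of $b_i$ contains $\mathsf x_i$, so $[b_i,b_i]\le\rho_i\|b_i\|^2$. Therefore

$$
[T,T]\ge-\sum_i\|b_i\|^2 .
$$

For fixed $\alpha$ and $b_i$, the left side is continuous in $\rho$, so the inequality also holds when some $\rho_i$ vanish. It follows that

$$
\|h\|^2=2\|T\|^2+2[T,T]\ge2\|\alpha\|^2 .
$$

On the other hand, $r^{2n}=(|\mathsf x|^2+|\xi|^2)^n$ has no term linear in $\xi$. Hence

$$
\|h\|^2=\langle h,r^{2n}\rangle=2\langle T,r^{2n}\rangle=2\langle\alpha,|\mathsf x|^{2n}\rangle\le2\|\alpha\|\sqrt{M_n}\le\|h\|\sqrt{2M_n},
$$

which proves the claim.

**Substep 3.4: Sum over degrees.** The sum in (15) is at most $2d\,\theta_1^2+\sum_{n\ge2}\theta_n^2M_n$. Compare it term by term with the last sum in (14). The ratio is $d/2$ for $n=1$. For $n\ge2$,

$$
M_n=\frac{\kappa+2n-2}{2n}\cdot4n^2M_{n-1}\le\frac{d_*}2\cdot4n^2M_{n-1}.
$$

This proves (13), and with it Lemma A.2. ∎

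#### Step 4: Sum along the chain

Take chains as in Theorem 3.1(a). We may pass to a subsequence with $K\Delta\to b<\infty$, so that $\Delta\to0$. We must show that $\mathsf D^2\le d_*b$.

**Substep 4.1: Bound the distance on a circle.** Fix $P$ and project all spectra to $\mathbb R/P\mathbb Z$. Along a further subsequence, $c_0$ converges modulo $P$ to some $c_P\in[-P/2,P/2]$. By Lemma A.1, $\mu_0$ converges weakly on the circle to $\bar\mu$, the translate of $\mu_p$ by $c_P$. Also $\mu_K=\mu_{p_{\rm pr}}$. Let $W_P$ be the 2-Wasserstein distance between $\mu_{p_{\rm pr}}$ and $\bar\mu$ on the circle.

Kantorovich duality and the Hopf–Lax formula (Villani, 2009) give a function $\psi_t(x)$, Lipschitz in $t\ge0$ and in $x$ on the circle, with

$$
\partial_t\psi_t+\tfrac12\psi_t'^2\le0\ \text{ a.e.},\qquad \int\psi_1\,d\bar\mu-\int\psi_0\,d\mu_{p_{\rm pr}}=\tfrac12W_P^2 .
$$

Fix $\varepsilon>0$. Average $\psi$ over small forward time shifts with a smooth kernel, and convolve in $x$ with a Fejér kernel. Jensen's inequality preserves the differential inequality, and we can arrange that the difference of integrals changes by at most $\varepsilon$. The new functions $\psi_t$, $0\le t\le1$, are smooth in $t$ and lie in one family $\mathcal F$. This family is invariant under translation, so Lemma A.2 applies to each pair $(\mu_k,\mu_{k-1})$.

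Put $t_k=1-k/K$. By (5) and $\sqrt{AB}\le KA/2+B/(2K)$,

$$
\begin{aligned}
\int\psi_{t_{k-1}}d\mu_{k-1}-\int\psi_{t_k}d\mu_k
\le{}&\Big(\frac{d_*K}2+C\Big)\delta_k+\frac\varepsilon{2K}\\
&+\int\Big(\psi_{t_{k-1}}-\psi_{t_k}+\frac{\psi_{t_k}'^2}{2K}\Big)d\mu_{k-1}.
\end{aligned}
$$

By the differential inequality, the last integrand is at most $O(K^{-2})$, uniformly in $k$ and $x$. Sum over $k$, let $K\to\infty$, and then let $\varepsilon\to0$. This gives $W_P^2\le d_*b$.

**Substep 4.2: Remove the periodization.** For each $P$, lift an optimal coupling on the circle to a coupling $(I_P,I_P')$ of $\mu_{p_{\rm pr}}$ and $\mu_p$ on the line. Then

$$
\mathbb E\operatorname{dist}(I_P-I_P'-c_P,\ P\mathbb Z)^2\le d_*b .
$$

These couplings are tight, and the distance is at least $|c_P|-|I_P-I_P'|$. So $c_P$ stays bounded as $P\to\infty$. Take a subsequence along which the couplings and $c_P$ converge. Fatou's lemma gives $\mathsf D^2\le d_*b$, which proves Theorem 3.1(a). ∎

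### A.3 The Upper Bounds

Fix $K$ and a coupling of $(X,A)$, and put $\lambda=2/(Kd)$. The variable $S$ is integrable by regularity. For the upper bound in (3), we may assume $\mathbb Ee^{\lambda S}<\infty$.

#### Step 1: Match small cubes

Let $M$ be large and $\epsilon=e^{-M}$. Partition $[-M,M]^d$ into finitely many cubes $C_i$ on which $\log p_{\rm pr}$ and $\log p$ vary by at most $\epsilon$. Put

$$
m_{ij}=\mathbb P(X\in C_i,\ A\in C_j),\qquad h_i=\sup_{C_i}p_{\rm pr},\qquad h_j'=\sup_{C_j}p .
$$

Since $\sum_jm_{ij}/h_i\le\operatorname{vol}C_i$, we can cut disjoint boxes of volumes $m_{ij}/h_i$ from $C_i$. Likewise, we can cut disjoint boxes of volumes $m_{ij}/h_j'$ from $C_j$. Each pair $(i,j)$ with $m_{ij}>0$ now has a source box and a target box.

For large $n$, the interior of each of these boxes contains $n$ disjoint congruent closed axis-parallel cubes that fill a fraction $1-\epsilon$ of it. Pair the source cubes with the target cubes. On each source cube, let $T$ be the dilation and translation onto its partner. It has ratio $e^{-s/d}$, where $s:=\log(h_j'/h_i)$.

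Split the complement of the source cubes into two pieces according to the sign of $x_1$. On them put $s=0$ and $T(x)=x\pm(M+1)\mathbf e_1$. We have partitioned $\mathbb R^d$ into finitely many pieces whose images under $T$ are at positive distance from each other.

The source cubes of the pair $(i,j)$ have prior mass in $[(1-2\epsilon)m_{ij},\,m_{ij}]$. Their value of $s$ is within $\epsilon$ of $S$ on the event $\{X\in C_i,A\in C_j\}$. On these cubes, $|\log p_{\rm pr}+s-\log p\circ T|\le\epsilon$.

By regularity, the two remaining pieces have prior mass exponentially small in $M$. On them, $|\log p_{\rm pr}-\log p\circ T|$ is bounded by a fixed polynomial in $M$ and $|x|$. Hence, as $M\to\infty$,

$$
\mathbb E\Big[\log\frac{p_{\rm pr}(X)}{p(T(X))}+s(X)\Big]\to0,\qquad \mathbb Es(X)\to\mathbb ES,\qquad \limsup\mathbb Ee^{\lambda s(X)}\le\mathbb Ee^{\lambda S}. \tag{16}
$$

#### Step 2: Build the chain

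Fix $M$. For each piece $D$ and each $0\le k\le K$, choose a dilation and translation $T_{D,k}$ with ratio $e^{-(K-k)s/(Kd)}$, such that $T_{D,K}$ is the identity and $T_{D,0}=T$ on $D$.

For $0<k<K$ the translations are free. We choose them so that the images of the pieces are at positive distance from each other. This is possible because the two unbounded pieces can be moved apart along $\mathbf e_1$. Let $3\varrho>0$ be a lower bound on these distances for all $0\le k<K$.

Define the means as follows, and set them to zero elsewhere.

- The map $f_k$ is $T_{D,k-1}\circ T_{D,k}^{-1}$ on $D$ if $k=K$, and on the $\varrho$-neighborhood of $T_{D,k}D$ if $k<K$.
- The map $g_k$ is the inverse affine map on the $\varrho$-neighborhood of $T_{D,k-1}D$.

Take $\Sigma_k=\sigma^2I$ and $\Lambda_k=\beta\sigma^2I$, where $\beta=\mathbb Ee^{\lambda s(X)}$.

Let $\xi_k$ be the standard Gaussian noise of reverse step $k$. On the event $\max_k|\xi_k|\le\sigma^{-1/2}$, the chain stays within $O(\sqrt\sigma)$ of its noiseless path. For small $\sigma$ it then satisfies

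$$
a^k-g_k(a^{k-1})=-\sigma e^{s(a^K)/(Kd)}\xi_k\qquad\text{for all }k .
$$

The complementary event has probability smaller than any power of $\sigma$. The means grow at most linearly, so all moments of the chain stay bounded as $\sigma\to0$. That event therefore contributes $o(1)$ to $\mathcal G$.

The expected log-ratio of the two kernels at step $k$ thus tends to

$$
\frac d2\Big(\log\beta-1+\frac{\mathbb Ee^{\lambda s(X)}}\beta\Big)=\frac d2\log\beta .
$$

By continuity and polynomial growth of $\log p$, we also have $\mathbb E\log p(a^0)\to\mathbb E\log p(T(X))$. Hence

$$
\lim_{\sigma\to0}\mathcal G=\mathbb E\log\frac{p_{\rm pr}(X)}{p(T(X))}+\frac1\lambda\log\mathbb Ee^{\lambda s(X)} .
$$

Letting $M\to\infty$ and using (16) proves the upper bound in (3).

#### Step 3: Draw the consequences

Lift the optimal coupling of the two spectra to a coupling of $X$ and $A$, so that $\operatorname{Var}S=\mathsf D^2$. If $\mathsf D=0$, the upper bound in (3) vanishes. This completes the proof of Proposition 3.2.

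Regularity gives $\int p^{1\pm1/2}<\infty$, and the same for the prior. So $\mathbb Ee^{|S|/4}<\infty$, and

$$
\lambda^{-1}\log\mathbb Ee^{\lambda(S-\mathbb ES)}=\tfrac12\lambda\mathsf D^2+O(\lambda^2).
$$

This proves Theorem 3.1(b). The error term depends only on $d$ and the regularity constants.

For Proposition 3.3, take $K=1$ and give the forward kernel standard deviation $\sigma e^{s/d}$ on the neighborhood of each piece's image, and $\sigma$ elsewhere. Alternatively, keep its standard deviation at $\sigma$ and give the reverse kernel standard deviation $\sigma e^{-s/d}$ on each piece. In both cases the expected log-ratio of the kernels tends to $\mathbb Es(X)$. So $\mathcal G$ tends to the first expression in (16), which vanishes as $M\to\infty$. ∎

### A.4 Proof of Theorem 3.4

**Reduction to single states.** Let $\nu^\theta$ be the normalized discounted occupancy of $\theta$. Let $\mathcal G_\theta(s)$ and $\Delta_\theta(s)$ be the quantities in (1) for the chain at $s$ with target $p_s$. Substitute

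$$
R(s,a)=\mathcal T\log p_s(a)+V^\star(s)-\gamma\,\mathbb E[V^\star(s')\mid s,a]
$$

into the two returns. The bounded terms involving $V^\star$ telescope, and

$$
\mathcal J^\star-\mathcal J_{\rm DA}(\theta)=\frac{\mathcal T}{1-\gamma}\int\mathcal G_\theta\,d\nu^\theta,\qquad
\mathcal J^\star-\mathcal J_{\rm ME}(\theta)=\frac{\mathcal T}{1-\gamma}\int D_{\rm KL}\big(q_0(\cdot\mid s)\|p_s\big)\,d\nu^\theta. \tag{17}
$$

Subtracting the fixed-point equations of the two occupancies gives

$$
\|\nu^\theta-\nu^\star\|_1\le\frac\gamma{1-\gamma}\int\|q_0(\cdot\mid s)-p_s\|_1\,d\nu^\theta. \tag{18}
$$

**Upper bound.** We first check that nearly optimal chains can be chosen measurably. The functions $\log p_s+U$ form a uniformly bounded subset of $C(\mathbb R^d)$, which is separable and metrizable under locally uniform convergence. They depend measurably on $s$. For a fixed chain, $\mathcal G$ is either identically infinite or continuous on this subset, by dominated convergence. By the Lindelöf property, the infimum over all chains equals the infimum over a countable family.

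Choosing the first suitable member of that family gives a measurable policy $\theta_K$ with

$$
\mathcal G_{\theta_K}(s)\le\mathrm{Gap}_K(p_s)+K^{-2}\le\frac{\mathsf D(p_s)^2}{dK}+O(K^{-2}).
$$

The error is uniform in $s$, and $\mathsf D(p_s)$ is bounded. By Pinsker's inequality and (18), $\nu^{\theta_K}\to\nu^\star$ in total variation. Now (17) gives the required bound on $\limsup K(\mathcal J^\star-\mathcal J_K)$.

**Lower bound.** Let $\mathcal J_{\rm DA}(\theta_K)\ge\mathcal J_K-o(1/K)$. By the upper bound and (17),

$$
\limsup_K\int K\mathcal G_{\theta_K}\,d\nu^{\theta_K}\le\frac1d\int\mathsf D(p_s)^2\,d\nu^\star. \tag{19}
$$

Pinsker's inequality and (18) again give $\nu^{\theta_K}\to\nu^\star$ in total variation. They also give $\|q_0(\cdot\mid s)-p_s\|_1\to0$ in $L^1(\nu^\star)$.

Every subsequence thus has a further subsequence along which Theorem 3.1(a) applies for $\nu^\star$-almost every $s$. Truncate $K\Delta_{\theta_K}$ at a fixed level, replace $\nu^{\theta_K}$ by $\nu^\star$, apply Fatou's lemma, and let the level tend to infinity. This yields

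$$
\liminf_K\int K\Delta_{\theta_K}\,d\nu^{\theta_K}\ge\frac1d\int\mathsf D(p_s)^2\,d\nu^\star. \tag{20}
$$

Since $\Delta\le\mathcal G$, the integrals in (19) and (20) both converge to the common right side. By (17), this proves the stated limit. Their difference tends to zero, so (1) and (17) give $K\big(\mathcal J^\star-\mathcal J_{\rm ME}(\theta_K)\big)\to0$. ∎
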